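\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Tset}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathit{Pr}}
\newcommand{\F}{\mathtt{F}\,}
\newcommand{\pomdp}{\mathsf{M}}
\newcommand{\popta}{\mathsf{P}}
\newcommand{\sem}[1]{[\![\popta]\!]_{#1}}
\newcommand{\clocks}{\mathcal{X}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\obsf}{\mathit{obs}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\enab}{\mathit{enab}}
\newcommand{\probt}{\mathit{prob}}
\newcommand{\val}{\mathit{val}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\rnd}[1]{\lfloor #1+\theta\rfloor}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A Short Proof of the Digital Clocks Theorem for Partially Observable Probabilistic Timed Automata}
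\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Digital Clocks Theorem for POPTAs}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Norman, Parker and Zou:
in a closed, diagonal-free partially observable probabilistic timed automaton
that resets only non-zero clocks, optimal reachability probabilities and
expected rewards are the same in dense time and in integer time.
Our approach is to shift every timestamp of a controller by one uniformly
random amount and round down. This leaves the distribution over location
sequences unchanged and preserves each delay on average, so probabilities and
rewards, minima and maxima, are all handled by one identity.
The proof needs no belief spaces, no linear programming and no earlier result
on timed automata.
\end{abstract}

\section{Introduction}

A controller for a real-time system often has to cope with random events while
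seeing only part of the system's state. Norman, Parker and Zou~\cite{NPZ15}
introduced \emph{partially observable probabilistic timed automata} (POPTAs) to
model this situation. Their verification and synthesis methods replace
real-valued clocks by bounded integer ones, called \emph{digital clocks}.
The replacement is justified by their main theorem: if clock constraints are
closed and diagonal-free, and only non-zero clocks are reset, then it preserves
the optimal probability of reaching a set of observations and the optimal
expected reward accumulated on the way.

The proof in~\cite{NPZ15} removes partial observability first. It builds a
probabilistic timed automaton (PTA) whose uncountably many locations are
beliefs, and shows by calculation that forming beliefs commutes with taking the
semantics. It then appeals to two further results: the equivalence of a
partially observable process with its belief process, and the digital clocks
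theorem for PTAs~\cite{KNPS06}, whose proof has to be carried over to infinitely
many locations.

In this paper, we prove the theorem directly. Once its coin tosses are fixed, a
controller learns nothing from the clocks beyond which of them were reset,
because it chose all the delays itself. It is therefore described by a function
on \emph{untimed} histories, which we call a \emph{plan}. The delays of a plan
can be changed without affecting the information on which it acts. We replace
each of its timestamps $t$ by $\rnd{t}$, using the same $\theta\in[0,1)$
throughout. Closed constraints survive this rounding, and
\begin{equation}\label{mean-eqn}
\int_0^1 \rnd{t}\,d\theta \;=\; t ,
\end{equation}
since the integrand is $\lfloor t\rfloor+1$ on an interval of length
$t-\lfloor t\rfloor$ and is $\lfloor t\rfloor$ elsewhere. Rewards are affine in
the delays, so the value of any plan is an average of values of plans with
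integer delays. An average cannot beat the infimum or the supremum.

Sections~\ref{pomdps-sec} and~\ref{poptas-sec} recall the model and state the
theorem. Section~\ref{proof-sec} contains the whole proof, which assumes only
the standard construction of path measures and Tonelli's theorem.

\startpara{Related work}
Rounding all timestamps at a common threshold, and the fact that this respects
closed constraints, are due to Henzinger, Manna and Pnueli~\cite{HMP92}.
Kwiatkowska, Norman, Parker and Sproston~\cite{KNPS06} apply this rounding to
strategies of PTAs to treat reachability probabilities. For expected rewards
they use a separate argument, which bounds the $n$-step reward by integer
solutions of a linear program and then lets $n$ grow. The journal
version~\cite{NPZ17} of~\cite{NPZ15} keeps the route through belief PTAs, and
the extension to turn-based games~\cite{KNP19} also works with $n$-step bounds
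and a limit. Recent work on randomised strategies for PTAs~\cite{Spr26} uses
the region graph and concerns reachability and parity objectives under full
observation.

The other ingredients also have precedents. Averaging over a shared random
threshold is a known way to prove integrality of polyhedra~\cite{BTV99}; for a
recent use with difference constraints, see~\cite[Appx.~B.3]{MPG26}. Fixing the
coin tosses of a strategy in advance goes back to Kuhn~\cite{Kuh53}, and our
Proposition~\ref{coins-prop} adapts the argument of Chatterjee, Doyen, Gimbert
and Henzinger~\cite{CDGH10}. Reading resets off successive clock values is taken
from~\cite{NPZ15}. Our contribution is to apply the averaging to whole plans,
which replaces both the belief construction and the separate argument for
rewards.

\section{Partially Observable Markov Decision Processes}\label{pomdps-sec}

We mostly keep the notation of~\cite{NPZ15}. In particular, $\Rset$ stands for
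the non-negative reals, and $\mathit{Dist}(Y)$ for the distributions on $Y$ with
countable support.

\begin{definition}[POMDP]
A \emph{partially observable Markov decision process} (POMDP) $\pomdp$ has a set
of states $S$, an initial state, a set of moves $M$, a partial transition
function $P:S\times M\to\mathit{Dist}(S)$, rewards $R:S\times M\to\Rset$ and an
observation $\obsf(s)$ for each state $s$. A move $m$ is \emph{enabled} in $s$
if $P(s,m)$ is defined. States with equal observations enable the same moves.
\end{definition}

A \emph{path} is a sequence $s_0m_0s_1m_1\cdots$ from the initial state with
$P(s_i,m_i)(s_{i+1})>0$ at each step. Replacing its states by their observations
gives its \emph{observed history}.

\begin{definition}[Strategy]
A \emph{strategy} $\sigma$ assigns to each finite path $\pi$ a distribution
$\sigma(\pi)\in\mathit{Dist}(M)$ on the moves enabled in its last state, in a
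way that depends only on the observed history of $\pi$.
\end{definition}

A strategy induces a measure $\Prb^\sigma_\pomdp$ on infinite paths. Under this
measure, a prefix $\pi=s_0m_0\cdots s_n$ has probability
\begin{equation}\label{path-eqn}
\textstyle\prod_{i<n}\sigma(\pi_i)(m_i)\cdot P(s_i,m_i)(s_{i+1}),
\qquad\text{where }\pi_i=s_0m_0\cdots s_i .
\end{equation}

\startpara{Objectives}
Given a target $O$, let $N$ be the first index at which a path is in the target,
with $N=\infty$ if there is none. The two quantities of interest are
\[
\textstyle
\Prb^\sigma_\pomdp(\F O)=\Prb^\sigma_\pomdp(N<\infty)
\quad\text{and}\quad
\E^\sigma_\pomdp(\F O)=\E^\sigma_\pomdp\bigl[\,\sum_{n<N}R(s_n,m_n)\,\bigr].
\]
Another common convention gives reward $\infty$ to every path with $N=\infty$,
and our proof covers both. The superscripts $\min$ and $\max$ denote the infimum
and supremum over strategies. Infinite values are allowed.

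\section{Partially Observable Probabilistic Timed Automata}\label{poptas-sec}

We next recall POPTAs and their two semantics from~\cite{NPZ15}.

\startpara{Syntax of POPTAs}
Let $\clocks$ be a finite set of clocks. For a valuation $v:\clocks\to\Rset$,
the valuation $v+t$ adds $t$ to every clock, and $v[X{:=}0]$ sets those in $X$
to zero. A \emph{closed, diagonal-free} constraint is a possibly empty
conjunction of inequalities $x\leq c$ and $x\geq c$ with $x\in\clocks$ and
$c\in\Nset$.

\begin{definition}[POPTA syntax]
A closed, diagonal-free POPTA $\popta$ has finite sets of locations $L$, clocks
$\clocks$, actions $A$ and observations $\obs_L$, an initial location $\bar l$
and, for all $l\in L$ and $a\in A$:
\begin{itemize}
\item closed, diagonal-free constraints $\inv(l)$ and $\enab(l,a)$;
\item a distribution $\probt(l,a)\in\mathit{Dist}(2^\clocks\times L)$;
\item a reward rate $r_L(l)\in\Rset$ and an action reward $r_A(l,a)\in\Rset$;
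\item an observation $\obsf_L(l)\in\obs_L$.
\end{itemize}
The invariant $\inv(l)$ and the enabling condition $\enab(l,a)$ depend on $l$
only through $\obsf_L(l)$.
\end{definition}

\startpara{Semantics of POPTAs}
A move is an action or a delay. To treat the two alike, we give an action $a$
the duration $|a|=0$. For a delay $t\in\Rset$, we set
\[
|t|=t,\qquad \enab(l,t)=\mathtt{true},\qquad
\probt(l,t)(\emptyset,l)=1,\qquad r_A(l,t)=0 .
\]
Let $k_x$ be the largest constant compared with clock $x$ in $\popta$, or $0$ if
there is none. \emph{Capping} a valuation replaces each $v(x)$ by
$\min\{v(x),k_x+1\}$.

\begin{definition}[POPTA semantics]
For $\Tset\in\{\Rset,\Nset\}$, the states of $\sem{\Tset}$ are the pairs
$(l,v)\in L\times\Tset^\clocks$ with $v\models\inv(l)$. The initial state is
$(\bar l,\mathbf 0)$, and the observation of $(l,v)$ is $(\obsf_L(l),v)$.
In state $(l,v)$, a move $m\in A\cup\Tset$:
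\begin{itemize}
\item draws $(X,l')$ from $\probt(l,m)$ and leads to $(l',(v+|m|)[X{:=}0])$,
with the valuation capped if $\Tset=\Nset$;
\item earns the reward $r_L(l)\cdot|m|+r_A(l,m)$;
\item is enabled if $v\models\enab(l,m)$ and every pair to which it leads with
positive probability is a state.
\end{itemize}
\end{definition}

Constraints are convex, so an enabled delay satisfies the invariant throughout.
The delay $0$ is always enabled. As in~\cite{NPZ15}, models are taken to be well
formed, so that $\sem{\Tset}$ is a POMDP. A set $O\subseteq\obs_L$ denotes the
target consisting of the states $(l,v)$ with $\obsf_L(l)\in O$. A strategy is
\emph{time-divergent} if $\sum_n|m_n|=\infty$ almost surely.

\startpara{Digital clocks}
Capping affects neither the constraints of $\popta$ nor whether a clock is zero,
and capping after every step has the same effect as capping once at the end.
Hence the paths of $\sem{\Nset}$ are exactly the capped versions of the paths of
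$\sem{\Rset}$ with integer delays.

We say that $\popta$ \emph{resets only non-zero clocks} if $v(x)>0$ whenever
$(l,v)$ is reachable in $\sem{\Nset}$, action $a$ is enabled there,
$\probt(l,a)(X,l')>0$ and $x\in X$. By the previous paragraph, imposing this
condition on $\sem{\Rset}$ would imply the form used here.

\begin{theorem}[Norman, Parker and Zou~\cite{NPZ15}]\label{main-thm}
Let $\popta$ be a closed, diagonal-free POPTA that resets only non-zero clocks.
For all $O\subseteq\obs_L$ and $\opt\in\{\min,\max\}$,
\[
\Prb^{\opt}_{\sem{\Rset}}(\F O)=\Prb^{\opt}_{\sem{\Nset}}(\F O)
\quad\text{and}\quad
\E^{\opt}_{\sem{\Rset}}(\F O)=\E^{\opt}_{\sem{\Nset}}(\F O).
\]
The same holds if both sides range over time-divergent strategies only.
\end{theorem}

The last sentence is not part of the statement in~\cite{NPZ15}. We include it
because strategies that stop time are usually excluded in practice.

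\begin{example}
Suppose a controller waits $0.3$ in location $l$, then $0.7$ in location $l'$,
and then takes an action that requires the total time to be exactly $1$.
Rounding the two delays independently could give a total of $0$ or $2$.
Rounding the timestamps $0.3$ and $1$ by $t\mapsto\rnd{t}$ gives the delays
$(0,1)$ if $\theta<0.7$ and $(1,0)$ otherwise. Both meet the requirement, and
their average reward is the original one, $0.3\,r_L(l)+0.7\,r_L(l')$.
\end{example}

\section{Proof of Theorem~\ref{main-thm}}\label{proof-sec}

Fix $\popta$ and $O$ as in the theorem, and one of the two objectives. We write
$\val(\sigma)$ for its value under $\sigma$. The proof compares both semantics
with the same set of plans.

\startpara{Plans}
A \emph{trace} is a finite or infinite sequence $(X_1,l_1)(X_2,l_2)\cdots$ over
$2^\clocks\times L$, recording the clocks reset and the location reached at each
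step. We put $l_0=\bar l$. The \emph{view} of the trace after $n$ steps is
\[
h_n=(X_1,\obsf_L(l_1))\cdots(X_n,\obsf_L(l_n)).
\]

\begin{definition}[Plan]
A \emph{plan} is a function $f:(2^\clocks\times\obs_L)^*\to A\cup\Rset$. It is
\emph{integral} if all its delays lie in $\Nset$. Along a trace, it determines
moves, timestamps and valuations
\[
\textstyle
m_n=f(h_n),\qquad t_n=\sum_{i<n}|m_i|,\qquad v_n(x)=t_n-t_j,
\]
where $j\leq n$ is the last index with $x\in X_j$, or $0$ if there is none.
Let $\mu_f$ be the measure on infinite traces under which a prefix of length $n$
has probability
\[
\textstyle\prod_{i<n}\probt(l_i,m_i)(X_{i+1},l_{i+1}).
\]
The plan is \emph{legal} if $v_n\models\inv(l_n)\wedge\enab(l_n,m_n)$ for every
$n$ and every trace of length $n$ with positive probability.
\end{definition}

Legality says exactly that each move made along such a trace is enabled.
A legal plan therefore generates a random path $(l_0,v_0)m_0(l_1,v_1)m_1\cdots$
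of $\sem{\Rset}$. If the plan is integral, capping gives a path of $\sem{\Nset}$
with the same locations, moves and rewards. We define $\val(f)$ and time
divergence of $f$ from this random path, just as for strategies.

\begin{proposition}\label{round-prop}
For every legal plan $f$ there are legal integral plans $f_\theta$, for
$\theta\in[0,1)$, such that $\val(f)=\int_0^1\val(f_\theta)\,d\theta$.
If $f$ is time-divergent, so is every $f_\theta$.
\end{proposition}

\begin{proof}
The timestamps $t_n$ and $t_{n+1}=t_n+|f(h_n)|$ of $f$ depend only on $h_n$.
We can therefore define an integral plan by
\[
f_\theta(h_n)=
\begin{cases}
f(h_n) & \text{if $f(h_n)$ is an action,}\\
\rnd{t_{n+1}}-\rnd{t_n} & \text{if $f(h_n)$ is a delay.}
\end{cases}
\]
In both cases $|f_\theta(h_n)|=\rnd{t_{n+1}}-\rnd{t_n}$. By telescoping, the
timestamps of $f_\theta$ are $\rnd{t_n}$. Only the lengths of delays have
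changed, and $\probt$, $\enab$ and $r_A$ do not depend on these. In particular,
$\mu_{f_\theta}=\mu_f$.

A clock with value $t_n-t_j$ under $f$ has value $\rnd{t_n}-\rnd{t_j}$ under
$f_\theta$. For $c\in\Nset$,
\[
t_n\leq t_j+c\quad\Longrightarrow\quad\rnd{t_n}\leq\rnd{t_j}+c,
\]
and likewise with $\geq$. Hence $f_\theta$ is legal. Time divergence is
preserved because $\rnd{t_n}>t_n-1$.

The index $N$ depends only on the trace, so $f$ and $f_\theta$ reach $O$ with
the same probability. For rewards, \eqref{mean-eqn} gives
$\int_0^1|f_\theta(h_n)|\,d\theta=t_{n+1}-t_n=|m_n|$. All terms are
non-negative, so Tonelli's theorem yields
\begin{align*}
\int_0^1\val(f_\theta)\,d\theta
&=\int\sum_{n<N}\Bigl(r_L(l_n)\int_0^1|f_\theta(h_n)|\,d\theta
   +r_A(l_n,m_n)\Bigr)\,d\mu_f\\
&=\val(f).
\end{align*}
Under the other reward convention, nothing changes if $\mu_f(N=\infty)=0$, and
otherwise all these values are infinite. \qed
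\end{proof}

It remains to translate between strategies and plans. In one direction, we draw
the random numbers used by the strategy in advance. Let $u=(u_0,u_1,\dots)$ be a
sequence of independent uniform samples from $[0,1)$.

\begin{proposition}\label{coins-prop}
For $\Tset\in\{\Rset,\Nset\}$ and every strategy $\sigma$ of $\sem{\Tset}$ there
are legal plans $f_u$ such that $\val(\sigma)=\int\val(f_u)\,du$.
If $\sigma$ is time-divergent, so is almost every $f_u$.
\end{proposition}

\begin{proof}
For each discrete distribution $\nu$ on moves, partition $[0,1)$ into intervals,
one of length $\nu(m)$ for each $m$ in its support. Let $\nu[z]$ be the move
whose interval contains $z$.

We define $f_u(h_n)$ by induction on $n$. The view $h_n$ and the moves already
assigned to its proper prefixes determine $v_0,\dots,v_n$, which we cap if
$\Tset=\Nset$. They thus determine a sequence of observations and moves. If this
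is the observed history of a path $\pi$, put $f_u(h_n)=\sigma(\pi)[u_n]$, which
does not depend on the choice of $\pi$. Otherwise put $f_u(h_n)=0$.
By induction, along a trace of positive probability the first case applies and
the chosen move is enabled. So $f_u$ is legal. As a function of $u$, the move
$f_u(h_n)$ takes countably many values, each on a countable union of boxes,
which ensures measurability.

Now draw $u$, and then a trace from $\mu_{f_u}$. Consider a trace of length $n$
and moves $m_0,\dots,m_{n-1}$ that together form a path $\pi$. The plan $f_u$
makes these moves along this trace exactly when each $u_i$, for $i<n$, lies in a
given interval of length $\sigma(\pi_i)(m_i)$. The trace and the moves therefore
occur with probability
\[
\textstyle\prod_{i<n}\sigma(\pi_i)(m_i)\cdot\probt(l_i,m_i)(X_{i+1},l_{i+1}).
\]
Summing over the reset sets that give the same $\pi$ yields~\eqref{path-eqn}.
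Thus $\Prb^\sigma_{\sem{\Tset}}$ is the average over $u$ of the path
distributions of the $f_u$, and both claims follow. \qed
\end{proof}

The other direction is the only step that uses the restriction on resets.

\begin{proposition}\label{realise-prop}
For $\Tset\in\{\Rset,\Nset\}$ and every legal integral plan $f$, some strategy
of $\sem{\Tset}$ has the same path distribution as $f$.
\end{proposition}

\begin{proof}
On a path with integer delays and valuations $v_0,v_1,\dots$, the set of clocks
reset at step $i$ must be
\[
X_i=\{x\in\clocks\mid v_{i-1}(x)>0\text{ and }v_i(x)=0\}.
\]
Indeed, a reset clock was positive by assumption, and a positive clock that is
not reset stays positive.

On an arbitrary path of length $n$, let $\sigma$ compute $X_1,\dots,X_n$ by this
formula and form the view $h_n$. It plays $f(h_n)$ if that move is enabled, and
the delay $0$ otherwise. This choice depends only on the observed history, so
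$\sigma$ is a strategy. By induction on $n$, $\sigma$ and $f$ generate the same
paths of length $n$ with the same probabilities: such a path has integer delays,
so $\sigma$ recovers the true view, and $f(h_n)$ is enabled because $f$ is
legal. \qed
\end{proof}

The three propositions now combine to give the theorem.

\begin{proof}[of Theorem~\ref{main-thm}]
Let $V$ be the set of values of legal integral plans, and let
$\Tset\in\{\Rset,\Nset\}$. By Proposition~\ref{round-prop}, the value of every
legal plan lies between $\inf V$ and $\sup V$. By Proposition~\ref{coins-prop},
so does the value of every strategy of $\sem{\Tset}$. By
Proposition~\ref{realise-prop}, each element of $V$ is the value of such a
strategy. The optimal values of $\sem{\Tset}$ are therefore $\inf V$ and
$\sup V$, which do not depend on $\Tset$. The same argument applies with plans
and strategies restricted to time-divergent ones. \qed
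\end{proof}

\section{Conclusions}

We have derived the digital clocks theorem for closed, diagonal-free POPTAs that
reset only non-zero clocks from one averaging identity. The proof also shows
what each hypothesis is for. Closed constraints keep rounded plans legal, and
constant reward rates make rounding exact on average. The restriction on resets
lets a strategy recover the view on which a plan acts. Without it, a short delay
that makes a reset visible may be rounded to zero, after which the plan can
still branch on that reset but a strategy cannot. This is what happens in the
counterexample of~\cite[Example~2]{NPZ15}.

\begin{thebibliography}{10}

\bibitem{BTV99}
Bertsimas, D., Teo, C., Vohra, R.: On dependent randomized rounding algorithms.
Operations Research Letters 24, 105--114 (1999)

\bibitem{CDGH10}
Chatterjee, K., Doyen, L., Gimbert, H., Henzinger, T.: Randomness for free.
In: Proc. MFCS'10. LNCS, vol. 6281. Springer (2010). arXiv:1006.0673

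\bibitem{MPG26}
Explicit strongly polynomial bounds for mean-payoff and parity games.
Preprint, arXiv:2612.09645 (2026)

\bibitem{HMP92}
Henzinger, T., Manna, Z., Pnueli, A.: What good are digital clocks?
In: Proc. ICALP'92. LNCS, vol. 623, pp. 545--558. Springer (1992)

\bibitem{Kuh53}
Kuhn, H.: Extensive games and the problem of information.
In: Contributions to the Theory of Games II, pp. 193--216.
Princeton University Press (1953)

\bibitem{KNP19}
Kwiatkowska, M., Norman, G., Parker, D.: Verification and control of turn-based
probabilistic real-time games. arXiv:1906.09142 (2019)

\bibitem{KNPS06}
Kwiatkowska, M., Norman, G., Parker, D., Sproston, J.: Performance analysis of
probabilistic timed automata using digital clocks.
Formal Methods in System Design 29, 33--78 (2006)

\bibitem{NPZ15}
Norman, G., Parker, D., Zou, X.: Verification and control of partially
observable probabilistic real-time systems. In: Proc. FORMATS'15. LNCS,
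Springer (2015). Extended version with proofs: arXiv:1506.06419

\bibitem{NPZ17}
Norman, G., Parker, D., Zou, X.: Verification and control of partially
observable probabilistic systems. Real-Time Systems 53(3), 354--402 (2017)

\bibitem{Spr26}
Sproston, J.: Probabilistic timed automata with multiple sure and threshold
objectives. arXiv:2611.29365 (2026)

\end{thebibliography}

\end{document}
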